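# Ellipsoid-guided Edge Localization: Cost-Independent Iteration Bounds for Exact Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active-support refinement solves discrete optimal transport (OT) by alternating sparse restricted problems with scans of the cost matrix. Xia, Ding, Liang, and Zhang proved that every admissible refinement with an exact lexicographic oracle terminates, but their argument gives only an exponential iteration bound. We introduce a randomized safeguard that uses one additional scan per iteration. With it, every admissible refinement on $N$ points reaches an exact optimum in $O(N^{3/2}\log^4N)$ expected iterations, for arbitrary real costs and marginals. For uniform marginals the bound is $O(N\log^6N)$. In both cases the safeguard stores $O(N\log^6N)$ edges. To our knowledge, these are the first subquadratic bounds with near-linear storage that do not depend on the costs. The main ingredient is that a randomly perturbed inscribed ellipsoid touches few dual constraints over its entire central path.

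**Index Terms:** Optimal transport, column generation, inscribed ellipsoids, iteration complexity.

## I. Introduction

Exact optimal transport between large point sets is limited by memory, because the cost matrix can be evaluated but not stored. Given positive probability vectors $\mathbf a\in\mathbb R^m$ and $\mathbf b\in\mathbb R^n$ and real costs $c_{ij}$, the problem is

$$
\min\Big\{\sum_{i,j}c_{ij}X_{ij}:\ \mathbf X\ge0,\ \mathbf X\mathbf 1=\mathbf a,\ \mathbf X^\top\mathbf 1=\mathbf b\Big\}. \tag{1}
$$

We write $N=m+n$.

The HELLO solver of Xia et al. [1] solves (1) on a sparse active support, scans the costs for violated dual constraints, and updates the support. Its convergence theorem [1, Theorem II.3] assumes a symbolically feasible start, an exact symbolic oracle, and admissible updates. It concludes that refinement stops after finitely many iterations, at a plan whose constant term solves (1). The proof shows that no support repeats and gives no polynomial bound. Network-simplex pivots are admissible updates, and exponentially long pivot sequences are known for network problems [2]. We ask how few iterations suffice when storage stays near-linear and the data are arbitrary real numbers.

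*a) Related work.* Three lines of work bear on this question.

Strongly polynomial flow algorithms accept real data [3], [4]. The Hungarian method uses $O(N)$ shortest-path computations for assignment, and Orlin's algorithm [3] uses $O(N\log N)$ for general marginals. With Bellman–Ford, these give $O(N^2)$ and $O(N^2\log N)$ scans. Up to logarithmic factors, they are the best cost-independent bounds with near-linear storage that we know. Parallel shortest-path algorithms reach sublinear depth for real weights [5], [6], in a model with no storage restriction.

Streaming algorithms need fewer passes when the data are small integers. Liu et al. [7] solve dense bipartite matching with polynomially bounded weights in $\widetilde O(N)$ passes and $\widetilde O(N)$ space. For integer data bounded by $W$, van den Brand, Song, and Weng [8] solve minimum-cost flow to accuracy $\epsilon$ in $\widetilde O(\sqrt N\log(W/\epsilon))$ passes and $\widetilde O(N^{3/2}\log(W/\epsilon))$ space. Hoppenworth et al. [9] compute shortest paths with polynomially bounded weights in $N^{1/3+o(1)}$ passes. None of these bounds is uniform over real costs.

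General linear-programming methods also apply. Clarkson's algorithm [10] takes $O(N\log N)$ rounds, but its subproblems have order $N^2$ constraints. Dadush, Végh, and Zambelli [11] use $O(N^2\log(N/\delta))$ separation calls, with a condition number $\delta$ that here depends on the transport costs.

*b) Our approach.* We follow a path of ellipsoids inscribed in a relaxed dual polyhedron and store each edge whose constraint is touched. Every constraint sees the ellipsoid inflated by its own random factor. This lets us charge contacts to changes in a log-volume potential whose range does not depend on the costs. For arbitrary marginals, we combine this method with tentative contractions that are verified in batches.

Inscribed ellipsoids were used for cutting planes in [12] and motivate the barrier of [13]. Our threshold argument adapts ideas from the isolation lemma [14] and from exponential perturbation [15]. The dyadic decomposition is that of the Rademacher–Menshov inequality, and contraction of edges with large flow comes from [3].

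The contributions are as follows.

- *Near-linear termination.* For marginals with a polynomially bounded common denominator, $O(N\log^6N)$ expected iterations suffice for all real costs.
- *Data-independent termination.* For all real costs and marginals, $O(N^{3/2}\log^4N)$ expected iterations suffice.
- *Compatibility.* The safeguard applies to every admissible update, including that of HELLO, and never increases its iteration count.

## II. Ellipsoid-guided Edge Localization

The safeguard searches for a spanning tree whose insertion ends the refinement. We assume $N\ge10$, since smaller instances can be stored in full.

### A. The Overall Framework

As in [1], the *symbolic oracle* solves restricted problems exactly for the marginals $a_i+\xi^i$ and $b_j+\xi^{m+j}$ for $j<n$. Here $\xi$ is a positive infinitesimal, and $b_n$ is adjusted to balance the masses. An update is *admissible* if it keeps the current primal support and inserts an edge with $f_i+g_j>c_{ij}$ whenever the current dual $(\mathbf f,\mathbf g)$ has one. Refinement stops when there is none.

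In a *scan*, each edge receives a score computed from its own cost, the stored data, and fresh randomness. The best edge of every row and column is reported. Costs of stored edges may be read directly.

We count scans and the data kept between scans. These data are edges and the numbers named in the algorithms; nothing is encoded in the digits of a real number. Computations on stored data are exact, and we do not bound their time or workspace.

It is convenient to work with flows. A *network* is a loopless digraph with $d+1\le N$ nodes, a set $E$ of at most $N^2$ arcs, and an arc from each node to every other node. Fix a root, whose potential is zero. For $e=(u,v)$, let $\chi_e\in\mathbb R^d$ be $\mathbf 1_u-\mathbf 1_v$ with the root coordinate removed. For a supply $\mu$ that sums to zero over all nodes, the primal and dual problems are

$$
\min\Big\{c^\top x:\ x\ge0,\ \sum_ex_e\chi_e=\mu\Big\},\qquad \max\{\mu^\top y:\ \chi_e^\top y\le c_e\ \ \forall e\}.
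$$

An arc is *tight* under $y$ if $\chi_e^\top y=c_e$. The supply is *$\beta$-separated* if $\beta\le|\mu(A)|\le1$ for every proper nonempty node set $A$, where $\beta>0$. In that case each basic flow has a spanning tree as its support, with values in $[\beta,1]$, and the optimal potential is unique.

Let $G$ be the complete digraph on the $N$ points, rooted at target $n$. Source-to-target arcs have their given costs. All other arcs are *artificial* and have cost $N\max|c_{ij}|+1$. This number is found in one scan, after which artificial arcs can be scored without reading the matrix.

Put $\mu^0=(\mathbf a,-\mathbf b)$, and let $\alpha\in(0,1]$ be a lower bound on all nonzero values $|\mu^0(A)|$. Define

$$
\mu_v=\tfrac12\big(\mu^0_v+\alpha/N\big)\qquad(v\ne\text{root}), \tag{2}
$$

and let the root balance the supply.

**Proposition II.1 (Terminating tree).** *The supply (2) is $\alpha/(2N)$-separated, and $G$ has no negative cycle. The support $T$ of any basic optimal flow contains no artificial arc. If an active support contains $T$, the symbolic oracle returns a dual with no violated constraint.*

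*Proof.* Let $A$ be nonempty and omit the root. Then $\mu(A)\ge\alpha/(2N)$ if $\mu^0(A)\ge0$, and $\mu(A)\le-\alpha/(2N)$ otherwise. Also $|\mu(A)|\le1$. The symbolic supply of $A$ has the same sign as $\mu(A)$. Indeed, if $\mu^0(A)=0$, then $A$ contains a source, and source perturbations dominate target perturbations.

In particular, $\mu$ is positive on sources and negative on targets, so it defines an OT problem. The potential $y^\star$ of an optimal basis for that problem has differences at most $(N-1)\max|c_{ij}|$. It is therefore feasible and optimal in $G$, and no artificial arc is tight.

A tree arc carries the supply of the side containing its tail. Hence $T$ also carries a symbolic plan that is positive on all its arcs. This plan is complementary to $y^\star$, so it is optimal on every active support containing $T$. Complementary slackness then forces the oracle's dual to equal $y^\star$ up to the usual additive constant. ∎

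> **Algorithm 1: Safeguarded refinement**
>
> 1. Run any admissible refinement.
> 2. In each iteration, perform one scan of a search for a basic optimal flow in $(G,\mu)$. The search is Algorithm 2 or Algorithm 3.
> 3. When the search returns, add the support of its flow to the next active support.

### B. Ellipsoid-Guided Pricing

Consider a network without negative cycles. Let $S_0$ contain, for each non-root node, one arc to the root and one arc from it. Set $q=2\ln N$ and

$$
\gamma_e=1+\min\{1,\zeta_e/q\},
$$

where the $\zeta_e$ are independent standard exponential variables. For $t\in\mathbb R$, define

$$
r_e(t)=\begin{cases}1+tc_e,&t\ge0,\\ 1+|t|\,\mathbf 1[e\notin S_0],&t<0.\end{cases}
$$

For an arc set $S$, let $P_S(t)=(y,B)$ be the maximizer, and $V_S(t)$ the value, of

$$
\max_{y,\ B\succ0}\ \Phi(y,B):=\mu^\top y+\ln\det B
\quad\text{s.t.}\quad \chi_e^\top y+\gamma_e\|B\chi_e\|\le r_e(t)\quad(e\in S). \tag{3}
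$$

Here $B$ is symmetric and the norm is Euclidean. Constraint $e$ says that the ellipsoid with center $y$ and shape $\gamma_eB$ lies in the halfspace of $e$. Negative times introduce the constraints gradually, and positive times introduce the costs.

> **Algorithm 2: Trace**
>
> 1. Set $S=S_0$.
> 2. In one scan, find the arc $e\notin S$ minimizing $\tau_e=\inf\{t: P_S(t)\text{ violates constraint }e\}$. Break ties by index.
> 3. If the minimum is finite, add $e$ to $S$ and go to step 2.
> 4. Otherwise, return a basic optimal flow of the linear program restricted to $S$.

**Proposition II.2 (Separated supplies).** *Suppose the network has no negative cycle and $\mu$ is $\beta$-separated, with $\beta\ge2^{-10N}$. Then Trace returns a basic optimal flow of the full network, and its final set satisfies*

$$
\mathbb E|S|=O\big(N\log^5N\,\log(N/\beta)\big).
$$

The proof is in Appendices A and B. We restart Trace whenever $|S|$ exceeds twice this bound. By Markov's inequality, each attempt succeeds with probability at least $1/2$. The bound then holds for storage in the worst case and for scans in expectation.

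**Remark II.3 (Storing the randomness).** Only the factors of arcs in $S$ are stored. Condition on the ordered list of stored arcs and their factors. Each other arc is then constrained only by having lost every earlier scan, which is a condition on its own factor. The remaining factors are therefore independent, and the law of $\gamma_e$ is determined by the list and $c_e$. Redrawing them from these laws in each scan leaves the distribution of the run unchanged.

### C. Contraction for Arbitrary Marginals

For real marginals, $\alpha$ can be arbitrarily small. We then build the optimal tree in decreasing order of flow scale.

To break ties, give the $i$-th arc of $G$, for $i\ge1$, the cost $\hat c_e=c_e+\varepsilon2^{-i}$. Here $\varepsilon$ is infinitesimal, so costs are pairs compared lexicographically. No cycle has zero signed cost. The optimal flow $x^\star$ is therefore unique, and its support $T^\star$ is exactly the set of arcs tight under the optimal potential. It is also a basic optimal flow for $c$.

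Let $F$ be a set of arcs forming an undirected forest, and let $\pi$ be a potential tight on $F$. The network $G/F$ has the components of $F$ as nodes. It keeps the arcs between different components, with costs $\hat c_e-\chi_e^\top\pi$. Its supply $\mu_F$ sums $\mu$ over components. Put

$$
\Delta(F)=\|\mu_F\|_1,\qquad \delta=\delta(F)=N^{-13}\Delta(F),
$$

where norms of supplies include the root. A *terminal* is a node with $|(\mu_F)_v|\ge\delta$, and $k(F)$ is the number of terminals. Fix $h=\lceil\sqrt N\ln^2N\rceil$. Two kinds of step enlarge a forest that is not yet a spanning tree.

*1) Global step.* Put $g=\delta/(8N)$. Set $\mu'_v=g\lfloor(\mu_F)_v/g\rfloor+g/N$ at non-root nodes, and let the root balance the supply. Compute the optimal flow $x'$ for $\mu'$ in $G/F$ by two calls of Trace (Lemma C.2). Add to $F$ the arcs with $x'_e>\delta/2$.

*2) Local step.* Move the supplies of all non-terminals to a terminal of largest absolute supply, obtaining $\mu'$. For each positive terminal $u$ and negative terminal $v$, compute the least cost of a $u$–$v$ walk with at most $h$ arcs. Find a basic optimal transport plan between the terminals for these costs and $\mu'$, and recover a cheapest such walk for each pair it uses.

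*Mark* the arcs of the walks that carry more than $N^2\delta$. Extend $F$ to a maximal forest using the arcs of the walks that carry more than $N^4\delta$.

Local steps can be wrong, so they must be checked. Call an arc set *consistent* if it is tight under some feasible potential of $(G,\hat c)$.

> **Algorithm 3: Contract**
>
> Start with $F=\emptyset$. Repeat the following *epoch* until $F$ is a spanning tree, and return the flow on that tree.
>
> 1. Perform local steps $F=F_0\to F_1\to\dots\to F_r$. Stop at the first $r\ge0$ for which $F_r$ is a spanning tree or $k(F_0)+\dots+k(F_r)>h$.
> 2. Let $M_s$ consist of $F_0$ and the arcs marked in the first $s$ steps. By binary search, find the largest $s\le r$ for which $M_s$ is consistent.
> 3. Set $F=F_s$. Unless $F$ is a spanning tree, perform one global step.

**Proposition II.4 (Arbitrary supplies).** *Contract returns $x^\star$. It uses $O(N^{3/2}\log^4N)$ scans in expectation and stores $O(N\log^6N)$ arcs and numbers.*

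The proof is in Appendix C.

### D. Convergence Analysis

The two searches make the finite-termination theorem of [1] quantitative.

**Theorem II.5 (Cost-independent termination).** *Let the costs be arbitrary real numbers and the marginals arbitrary positive probability vectors. From any symbolically feasible support, and with any admissible update, Algorithm 1 stops at a symbolic optimum whose constant term solves (1). The search can be chosen to give either of the following guarantees.*

1. *The expected number of iterations is $O(N^{3/2}\log^4N)$, and the safeguard stores $O(N\log^6N)$ edges and numbers.*
2. *If all marginals are integer multiples of $1/U$, the expected number of iterations and the safeguard's storage are both $O(N\log^5N\log(NU))$. For uniform marginals this is $O(N\log^6N)$.*

*Proof.* Adding edges preserves admissibility, so the output is optimal by the theorem of [1] quoted in Section I. By Proposition II.1, refinement stops at the first restricted solve after the search returns. Part 1 now follows from Proposition II.4.

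For part 2 with $U\le2^N$, take $\alpha=1/U$ and apply Proposition II.2 with $\beta=1/(2NU)$. For $U>2^N$, part 1 is stronger. Uniform marginals have $U=mn$. ∎

The search itself does not use the symbolic oracle. Since $\mu(A)>0$ implies $\mu^0(A)\ge0$, its tree also carries a feasible plan for the unperturbed marginals, and the tree potential certifies that plan as optimal.

## III. Conclusion

One additional scan per iteration turns finite termination of admissible refinement into a subquadratic bound that is independent of all numerical data. For uniform marginals the bound is near-linear. These guarantees come from the safeguard and do not bound the unmodified top-violator rule of HELLO. They count iterations in exact arithmetic, and we make no claim about running time. We leave open whether a near-linear number of iterations suffices for all real marginals.

## Appendix A. Stability of Inscribed Ellipsoids

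This appendix is deterministic. Fix factors $\gamma_e\in[1,2]$ and right-hand sides $r_e$ such that (3) has a strictly feasible point and a maximizer $P=(y,B)$. The *margin* of arc $e$ at a point $P'=(y',B')$ is

$$
\eta_e(P')=\frac{r_e-\chi_e^\top y'}{\|B'\chi_e\|}-\gamma_e .
$$

The KKT conditions give multipliers $x_e\ge0$ for $e\in S$, vanishing unless $\eta_e(P)=0$, such that

$$
\sum_ex_e\chi_e=\mu,\qquad BQ+QB=2B^{-1},\qquad Q:=\sum_e\frac{x_e\gamma_e}{\|B\chi_e\|}\chi_e\chi_e^\top .
$$

Since $B\succ0$, the matrix equation has the unique solution $Q=B^{-2}$. Put $w_e=x_e\gamma_e\|B\chi_e\|$ and $u_e=B\chi_e/\|B\chi_e\|$. Then

$$
\sum_ew_eu_eu_e^\top=I,\qquad \sum_ew_e=d,\qquad \sum_ex_er_e=\mu^\top y+d. \tag{4}
$$

We compare $P'$ with $P$ through the quantities

$$
z=B^{-1}(y'-y),\qquad Z=(B^{-1}B'^2B^{-1})^{1/2},
$$

$$
D=\|z\|+\|Z-I\|_F,\qquad \ell=\Phi(P)-\Phi(P').
$$

For every arc $e$, whether or not it lies in $S$,

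$$
\eta_e(P')+\gamma_e=\frac{\eta_e(P)+\gamma_e-u_e^\top z}{\|Zu_e\|}. \tag{5}
$$

The next lemma relates the objective loss $\ell$ to displacement, margins, and weights.

**Lemma A.1 (Stability).**

1. *If $P'$ is feasible, then $\sum_ew_e\min\{\eta_e(P'),1\}\le6\ell$.*
2. *If $P'$ is feasible and $\ell<1/100$, then $D\le10\sqrt\ell$. In particular, the maximizer is unique.*
3. *If $P'$ satisfies all constraints except possibly $e$, and $\ell\le0$, then $300w_e\ge\min\{-\eta_e(P'),1\}$.*
4. *If $P'$ is feasible for right-hand sides $r'$, then $-\ell\le\sum_ex_e(r'_e-r_e)$.*

*Proof.* Let $\psi(s)=s-1-\ln s\ge0$ and $\nu_e=1-u_e^\top Zu_e-u_e^\top z/\gamma_e$. By (4), $\sum_ew_e\nu_e=d-\operatorname{tr}Z-\mu^\top(y'-y)$. Since $\det Z=\det B'/\det B$, we obtain

$$
\ell=\sum_ew_e\nu_e+\operatorname{tr}\psi(Z). \tag{6}
$$

If $w_e>0$, then $\eta_e(P)=0$. Equation (5) and $u_e^\top Zu_e\le\|Zu_e\|$ then give

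$$
\nu_e\ge\eta_e(P')\,\|Zu_e\|/\gamma_e. \tag{7}
$$

Equivalently, $w_e\nu_e\ge x_e(r_e-\chi_e^\top y'-\gamma_e\|B'\chi_e\|)$. Together with (6), this proves part 4.

For part 1, consider an arc with $w_e>0$, so that $\nu_e\ge0$. If $\|Zu_e\|\ge1/2$, then $\nu_e\ge\eta_e(P')/4$. Otherwise Jensen's inequality gives

$$
u_e^\top\psi(Z)u_e\ge\psi(u_e^\top Zu_e)\ge\psi(1/2)>1/6 .
$$

In both cases $\min\{\eta_e(P'),1\}\le6(\nu_e+u_e^\top\psi(Z)u_e)$. Multiply by $w_e$, sum, and use (4) and (6).

For parts 2 and 3, put $\lambda=\ell_++\sum_ew_e(-\nu_e)_+$. We claim that

$$
D\le1\quad\Longrightarrow\quad D^2\le100\lambda. \tag{8}
$$

By (6), $\operatorname{tr}\psi(Z)\le\lambda$ and $\sum_ew_e|\nu_e|\le2\lambda$. Since $\psi(s)\ge(s-1)^2/4$ on $(0,2]$, the assumption $D\le1$ gives $\|Z-I\|_F\le2\sqrt\lambda$. Also,

$$
z=\sum_ew_eu_eu_e^\top z=-\sum_ew_e\gamma_e\big(\nu_e+u_e^\top(Z-I)u_e\big)u_e .
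$$

By (4), $\|\sum_ew_es_eu_e\|^2\le\sum_ew_es_e^2$ for all scalars $s_e$, and $\sum_ew_e(u_e^\top(Z-I)u_e)^2\le\|Z-I\|_F^2$. Hence $\|z\|\le4\lambda+2\|Z-I\|_F$, and so $D\le4\lambda+6\sqrt\lambda$. This proves (8) for $\lambda\le1$. For $\lambda>1$ it is immediate.

In part 2, move along the segment from $P$ to $P'$. Every point on it is feasible and, by concavity, has loss at most $\ell$. Thus $\lambda\le\ell$ throughout. The displacement is continuous, starts at zero, and cannot equal $1$ by (8). So (8) applies at $P'$.

In part 3, we may assume $w_e<1/100$. Along the segment the loss is nonpositive, and among arcs of positive weight only $e$ can have a negative $\nu$. Since $|\nu_e|\le D$, we have $\lambda\le w_eD$. The same continuity argument gives $D\le100w_e<1$ at $P'$. Finally, (5) yields

$$
\eta_e(P')\ge\frac{\gamma_e-D}{1+D}-\gamma_e\ge-3D\ge-300w_e . \qquad ∎
$$

## Appendix B. Contacts along the Ellipsoid Path

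We first treat a monotone family $r_e(t)=1+t\kappa_e$, with $t\ge0$ and $\kappa_e\ge0$. Assume that $\mu=\sum_{e\in T}x^\circ_e\chi_e$ for a spanning tree $T$ on which $\kappa_e=0$ and $\beta\le x_e^\circ\le1$, where $\beta\ge2^{-10N}$. Both $\kappa$ and $T$ are independent of the random factors.

**Theorem B.1 (Few contacts).** *The expected number of arcs whose margin at $P_E(t)$ is at most $1/q$ for some $t\ge0$ is $O(N\log^5N\log(N/\beta))$.*

We begin by bounding the range of the value function and replacing time by a grid of polynomial size.

**Lemma B.2 (Range and grid).** *For every $S\supseteq T$ and every $\gamma\in[1,2]^E$, the maximizer $P_S(t)$ exists, $V_S$ is nondecreasing, and*

$$
-2d\le V_S(t)\le d\ln(2/\beta).
$$

*There is a grid $0=t_0\le\dots\le t_K<t_{K+1}=\infty$, independent of $S$ and $\gamma$, with $K=2^J$ and $J=O(\log N)$, such that*

$$
V_S(t)-V_S(t_i)\le(60q)^{-2}\qquad(t_i\le t<t_{i+1}).
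$$

*Proof.* The point $(0,I/4)$ is strictly feasible and has value at least $-2d$. For a feasible point and $e\in T$, put $s_e=1-\chi_e^\top y\ge\|B\chi_e\|$. The tree incidence matrix has determinant $\pm1$, so Hadamard's inequality gives $\det B\le\prod_Ts_e$. Using $\ln s\le\ln(2/\beta)+\beta s/2-1$, we get

$$
\Phi(y,B)\le\sum_{e\in T}(1-\beta s_e+\ln s_e)\le d\ln(2/\beta)-\frac\beta2\sum_{e\in T}s_e .
$$

This proves the upper bound. It also shows that the feasible superlevel sets are compact, so a maximizer exists. Monotonicity follows from $\kappa\ge0$.

Put $R=d(2+\ln(2/\beta))$. At the maximizer, $\sum_Ts_e\le2R/\beta$. Every $\chi_f$ is a signed sum of distinct tree vectors. Hence every constraint $f$ with zero margin satisfies

$$
r_f(t)\le\sum_{e\in T}\big(|1-s_e|+2s_e\big)\le\Gamma:=d+6R/\beta .
$$

Moreover, $\mu^\top y=\sum_Tx_e^\circ(1-s_e)\le d$, so (4) gives $\sum_ex_er_e(t)\le2d$.

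The function $L(t)=\sum_{e\in E}\min\{\ln r_e(t),1+\ln\Gamma\}$ is continuous, nondecreasing, eventually constant, and $O(N^3)$. Choose the grid so that $L$ increases by at most $\sigma=1/(14400\,dq^2)$ on each cell, including the last. Polynomially many points suffice.

Let $x$ be the multipliers at $t_i$, and let $t$ lie in the cell starting at $t_i$. If $x_e>0$, then $r_e(t_i)\le\Gamma$. Since $\sigma<1$, it follows that $\ln r_e(t)-\ln r_e(t_i)\le\sigma$. Lemma A.1(4) now gives

$$
V_S(t)-V_S(t_i)\le2\sigma\sum_ex_er_e(t_i)\le4d\sigma=(60q)^{-2}. \qquad ∎
$$

*Proof of Theorem B.1.* The tree contributes $d$ arcs. All sums over arcs below run over $e\notin T$.

*Thresholds.* Write $(y,B)=P_{E\setminus\{e\}}(t)$. Let $\theta_e(t)$ be the number $(r_e(t)-\chi_e^\top y)/\|B\chi_e\|$, clipped to $[1,2]$. Put

$$
p_e(t)=\exp\big(-q(\theta_e(t)-1)\big).
$$

Both functions are independent of $\gamma_e$. Let $w_e(t)$ and $\eta_e(t)$ be the weights and margins at $P_E(t)$. Then

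$$
(\gamma_e-\theta_e(t))_+\le300\,w_e(t),\qquad(\theta_e(t)-\gamma_e)_+\le\min\{\eta_e(t),1\}. \tag{9}
$$

The first inequality is Lemma A.1(3) with $P'=P_{E\setminus\{e\}}(t)$. For the second, suppose $\gamma_e<\theta_e(t)$. Then $P_{E\setminus\{e\}}(t)$ satisfies constraint $e$, so it equals $P_E(t)$.

For $t\le t'$, the point $P_E(t)$ is feasible at time $t'$, with margins at least $\eta_e(t)$. Lemma A.1(1) and (9) give

$$
\sum_e(\gamma_e-\theta_e(t'))_+\,(\theta_e(t)-\gamma_e)_+\le1800\big(V_E(t')-V_E(t)\big). \tag{10}
$$

*The initial time.* Let $\mathbb E_e$ denote expectation over $\gamma_e$ alone. Integrating the tail of $\gamma_e$ gives $\mathbb E_e(\gamma_e-\theta_e(0))_+=(p_e(0)-N^{-2})/q$. By (4) and (9),

$$
\sum_e\mathbb E\,p_e(0)\le300dq+1. \tag{11}
$$

*Increments.* Suppose $t\le t'$ and $\theta_e(t')<\theta_e(t)$. Put $\rho=\min\{\theta_e(t)-\theta_e(t'),1/q\}$. When $\gamma_e$ lies in the middle third of $[\theta_e(t'),\theta_e(t')+\rho]$, the summand in (10) is at least $\rho^2/9$. The density of $\gamma_e$ there is at least $qp_e(t')/3$. So the $\mathbb E_e$-expectation of the summand is at least $q\rho^3p_e(t')/81$.

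On the other hand, $p_e(t')^{1/3}-p_e(t)^{1/3}\le q\rho\,p_e(t')^{1/3}$. Combining these facts with (10) gives, for an absolute constant $C$,

$$
\sum_e\mathbb E\big(p_e(t')^{1/3}-p_e(t)^{1/3}\big)_+^3\le Cq^2\,\mathbb E\big[V_E(t')-V_E(t)\big]. \tag{12}
$$

*Chaining.* For $0\le j\le J$, let $Y_{e,j}$ be the largest positive part of an increment of $p_e^{1/3}$ over the grid intervals $[t_{k2^j},t_{(k+1)2^j}]$, $0\le k<2^{J-j}$. Summing (12) over these intervals telescopes, so $\sum_e\mathbb EY_{e,j}^3\le Cq^2R$.

Each index interval $[0,i]$ is a union of at most one dyadic interval of each length. Therefore

$$
\max_{i\le K}p_e(t_i)^{1/3}\le p_e(0)^{1/3}+\sum_{j=0}^JY_{e,j}.
$$

Apply Minkowski's inequality for the norm $(\sum_e\mathbb E|\cdot|^3)^{1/3}$ and use (11). This gives

$$
\sum_e\mathbb E\max_{i\le K}p_e(t_i)=O\big((J+1)^3q^2R\big). \tag{13}
$$

*Between grid points.* Let $t_i\le t<t_{i+1}$. Apply Lemma A.1(2) with $P=P_{E\setminus\{e\}}(t)$ and $P'=P_{E\setminus\{e\}}(t_i)$. By Lemma B.2, $D\le1/(6q)$. If $\theta_e(t)<2$, then (5) and $r_e(t_i)\le r_e(t)$ give

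$$
\theta_e(t_i)\le\frac{\theta_e(t)+D}{1-D}\le\theta_e(t)+\frac1q .
$$

The bound $\theta_e(t_i)\le\theta_e(t)+1/q$ is trivial if $\theta_e(t)=2$.

Now suppose $\eta_e(t)\le1/q$ for some $t$. By (9), $\gamma_e\ge\min_{i\le K}\theta_e(t_i)-2/q$. Conditionally on the other factors, this event has probability at most $8\max_{i\le K}p_e(t_i)$. Equation (13) completes the proof. ∎

It remains to show that Trace collects only contact arcs and that these support an optimal flow.

*Proof of Proposition II.2.* Let $y^\star$ be the optimal potential, and let $S\supseteq S_0$. The constraints of $S_0$ bound $y$ and $B$, locally uniformly in $t$. The point $(t_+y^\star,I/4)$ is strictly feasible. Thus $P_S(t)$ exists and is unique.

The path $P_S$ is continuous. Indeed, let $t^{(k)}\to t$. Each point strictly feasible at $t$ is feasible at $t^{(k)}$ for large $k$, and such points are dense in the feasible set at $t$. Hence every limit point of $P_S(t^{(k)})$ is feasible and optimal at $t$.

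For $t\le-3$, the constraints of $S_0$ give $|y_v|+\|B\mathbf 1_v\|\le1$ at each non-root node. Every left-hand side in (3) is then at most $4$, so no constraint is violated. Hence $\tau_e\ge-3$ for all $e\notin S$.

Suppose Trace selects $e$, and put $\tau=\tau_e$. By continuity, $P_S(\tau)$ satisfies all constraints and $e$ has margin zero there. Thus $P_S(\tau)=P_E(\tau)$, so every selected arc has margin zero somewhere on the full path.

For $t\ge0$, translating $y$ by $ty^\star$ gives the monotone family with $\kappa_e=c_e-\chi_e^\top y^\star$. This vector vanishes on the tree of a basic optimal flow. For $t\le0$, we have the monotone family in $|t|$ with $\kappa_e=\mathbf 1[e\notin S_0]$. This vector vanishes on the star that routes each supply to or from the root. Applying Theorem B.1 twice, and adding $|S_0|=2d$, bounds $\mathbb E|S|$.

When Trace stops, $V_S(t)=V_E(t)$ for all $t$. Let $y_S$ be an optimal potential of the linear program restricted to $S$. It exists because $S$ is strongly connected and has no negative cycle. For $t\ge0$, the point $(ty_S,I/4)$ is feasible for (3) on $S$. Lemma B.2, applied to the translated full problem, gives

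$$
t\,\mu^\top y_S-2d\le V_S(t)=V_E(t)\le t\,\mu^\top y^\star+d\ln(2/\beta).
$$

Dividing by $t$ and letting $t\to\infty$ shows that the restricted optimal value is at most the full one. The returned flow is therefore optimal. ∎

## Appendix C. Convergence Analysis of Contraction

If $F\subseteq T^\star$, the optimal flow and potential of $(G,\hat c)$ induce an optimal pair in $G/F$. We again denote this pair by $(x^\star,y^\star)$. Its tight arcs are exactly $T^\star\setminus F$, so the optimal flow of $G/F$ is unique. Define

$$
H(F)=\{e\in T^\star\setminus F:\ x^\star_e\ge\delta(F)\}.
$$

We first recall a standard proximity estimate.

**Lemma C.1 (Proximity).** *In any digraph, let $x'$ be an optimal flow for supply $\mu'$, and suppose that supply $\mu''$ admits an optimal flow. Then some optimal flow $x''$ for $\mu''$ satisfies $\|x''-x'\|_\infty\le\|\mu''-\mu'\|_1$.*

*Proof.* Choose an optimal $x''$ closest to $x'$ in $\ell_1$, and decompose $x''-x'$ conformally into paths and cycles. Any cycle in the decomposition can be subtracted from $x''$ or added to $x'$. By optimality of both flows, its cost is zero. Subtracting it would give a closer optimum, so there is no cycle. The paths have total value $\|\mu''-\mu'\|_1/2$. ∎

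The next lemma shows that a global step is always correct.

**Lemma C.2 (Global steps).** *Let $F\subseteq T^\star$. A global step takes $O(N\log^6N)$ expected scans and that much storage. It adds only arcs of $T^\star$, and it adds all of $H(F)$. The new forest has $\Delta\le N^{-7}\Delta(F)$.*

*Proof.* The rounding gives $\|\mu'-\mu_F\|_1\le2Ng=\delta/4$. If $A$ is nonempty and omits the root, then $\mu'(A)\in g(\mathbb Z+|A|/N)$ and $1\le|A|<N$. Thus $\mu'/\Delta(F)$ is $(N^{-15}/8)$-separated, and Proposition II.2 applies to it.

Run Trace first with the real parts of the costs, obtaining the optimal potential $y'$ from the returned tree. Then run it with a second cost: the $\varepsilon$-coefficient of the arc, plus $1$ if the arc is not tight under $y'$.

A simple cycle of $G/F$ lifts to a simple cycle of $G$, so its signed $\varepsilon$-coefficient is nonzero and lies in $(-1,1)$. The lexicographically optimal flow $x'$ uses only arcs tight under $y'$. Consider a cycle along which $x'$ can be augmented. If it contains an arc that is not tight, that arc is traversed forward, so the second cost of the cycle is positive. Otherwise its real cost is zero, and its second cost is positive by optimality of $x'$. Thus the second cost has no negative cycle and has $x'$ as its unique optimum. The second call returns $x'$, up to the scaling by $\Delta(F)$.

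Lemma C.1 gives $\|x'-x^\star\|_\infty\le\delta/4$, which proves both statements about the added arcs. Fewer than $N$ arcs of $x'$ remain uncontracted, each carrying at most $\delta/2$. So the new supply has norm at most $\delta/4+N\delta\le N^6\delta=N^{-7}\Delta(F)$. ∎

A local step is correct when few optimal arcs carry large flow. Consistency certifies its contractions in all cases.

**Lemma C.3 (Local steps).** *Let $F\subseteq T^\star$ and perform a local step.*

1. *If $|H(F)|\le h$, every marked arc lies in $T^\star$.*
2. *If $F$ together with the marked arcs is consistent, the new forest lies in $T^\star$.*
3. *The new forest has $\Delta\le N^{-7}\Delta(F)$.*

*Proof.* We have $\|\mu'-\mu_F\|_1\le2N\delta$. The largest absolute supply is at least $N^{12}\delta$, so no terminal changes sign. The basic terminal plan uses fewer than $N$ pairs.

For part 1, decompose the tree flow $x^\star$ of $G/F$ into at most $2N$ paths from nodes of positive supply to nodes of negative supply. Keep the paths of value at least $\delta$, and let $\mu''$ be their total supply. Then $\|\mu''-\mu_F\|_1\le4N\delta$, so $\|\mu''-\mu'\|_1\le6N\delta\le N^2\delta$.

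Each kept path joins two terminals and lies in $H(F)$. It therefore has at most $h$ arcs, all tight under $y^\star$. It follows that $y^\star$ is feasible for the terminal problem and tight on the endpoint pairs of the kept paths. Hence it is an optimal potential of that problem for supply $\mu''$.

By Lemma C.1, a pair carrying more than $N^2\delta$ in the computed plan is used by some optimal terminal plan for $\mu''$. It is therefore tight under $y^\star$. So is every arc of its walk, and those arcs lie in $T^\star$.

For part 2, consistency gives a feasible potential of $G/F$ that is tight on the marked walks. The flow along these walks is thus optimal for its own supply. That supply differs from $\mu_F$ by at most $2N\delta+2N^3\delta\le N^4\delta$ in $\ell_1$. By Lemma C.1, every arc on a walk carrying more than $N^4\delta$ has $x^\star_e>0$.

For part 3, the endpoints of each pair carrying more than $N^4\delta$ are merged. The new supply therefore has norm at most $2N\delta+2N^5\delta\le N^6\delta$. ∎

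*Proof of Proposition II.4.*

*Correctness.* Suppose an epoch starts with $F_0\subseteq T^\star$. Then $M_0$ is consistent. Consistency passes to subsets, so the binary search is valid. Lemma C.3(2) shows inductively that $F_1,\dots,F_s\subseteq T^\star$. Lemma C.2 shows that the global step preserves this inclusion. Thus the spanning tree returned is $T^\star$.

*Epochs with $s<r$.* The set $M_{s+1}$ is inconsistent, so it is not contained in $T^\star$. By Lemma C.3(1), $|H(F_j)|>h$ for some $j\le s$. Since $\delta(F_s)\le\delta(F_j)$, we have $H(F_j)\subseteq F_s\cup H(F_s)$. By Lemma C.2, the epoch adds all of $H(F_j)$ to the forest. There are at most $N/h$ such epochs.

*Epochs with $s=r$.* Consider the retained steps of the whole run, both local and global. Their forests form an increasing chain, so fewer than $2N$ distinct components occur. A terminal of $F$ has absolute supply at least $N^{-13}\Delta(F)$. Two steps later, the entire supply has norm at most $N^{-14}\Delta(F)$, so that terminal has been merged. Each component is therefore a terminal in at most two steps, and the terminal counts of all retained steps sum to at most $4N$.

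Apart from the last epoch, each epoch with $s=r$ contributes more than $h$ to this sum. Hence there are $O(1+N/h)$ epochs in total.

*Cost of an epoch.* A forward or backward Bellman–Ford round is one scan and uses $O(N)$ labels. A local step with $k$ terminals finds its distance table in at most $kh$ scans.

A cheapest walk with at most $h$ arcs is recovered by midpoint recursion, as in [16]. Run $\lceil h/2\rceil$ rounds forward from one end and $\lfloor h/2\rfloor$ rounds backward from the other. Choose a node minimizing the sum of the two labels, and recurse on both halves. This takes $O(h\log h)$ scans and $O(N+h)$ storage. It remains valid if a wrong tentative forest has created negative cycles, because the number of arcs is bounded.

The terminal counts of the local steps in one epoch sum to at most $h$. These steps thus take $O(h^2\log h)$ scans. Their tables and marked arcs take $O(h^2)$ storage, and the chain of forests is recorded by the insertion times of its arcs.

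A set $M_s$ is consistent exactly when $G$ has no negative cycle after the reverses of the arcs of $M_s$ are added with negated costs. Each of the $O(\log N)$ tests therefore takes $O(N)$ scans. Together with Lemma C.2, an epoch takes $O(N\log^6N)$ expected scans and that much storage. Multiplying by $O(1+N/h)$ gives $O(N^{3/2}\log^4N)$ expected scans. ∎
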